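\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm E}
\newcommand{\Pb}{\mathrm P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\T}{\mathsf T}

\title{Minimax tests of stochastic dominance with matched pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations by Beare and Clarke indicate that their bootstrap Wilcoxon-Mann-Whitney tests of first-order stochastic dominance gain power as the dependence within matched pairs strengthens. We determine how much any test can gain. Given $n$ iid pairs with continuous marginals and Spearman correlation at least $\rho\in[0,1)$, the smallest area under the P-P curve and over the 45-degree line that can be detected uniformly, with prescribed level and power, is of exact order
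\[
\frac{(1-\rho)^{1/4}}{n^{1/2}\log^{3/2}\big(e/(1-\rho)\big)}+\frac1n .
\]
The lower bound holds for Gaussian copula alternatives and, when the first term dominates, even if the copula is known. It is attained by a rank test that does not use $\rho$ and keeps its level in finite samples under every copula. The bootstrap tests do not attain it. For each Gaussian copula with parameter $\rho$ there are alternatives with area $cn^{-1/2}$, where $c$ is an absolute constant, against which their limiting power is $O((1-\rho)^{1/4})$.

\medskip\noindent\emph{Keywords:} Chebyshev polynomial, Matched pairs, Minimax testing, P-P plot, Stochastic dominance

\noindent\emph{JEL:} C12, C14
\end{abstract}

\section{Introduction}

Much of the work on stochastic dominance that followed McFadden (1989) and Barrett and Donald (2003) has been a search for power. Linton, Song and Whang (2010) obtained it by estimating a contact set, and Donald and Hsu (2016) by recentering the bootstrap selectively. Beare and Clarke (2022) brought contact set estimation to the one-sided Wilcoxon-Mann-Whitney (WMW) statistic of Schmid and Trede (1996), which estimates the area under the P-P curve and over the 45-degree line. Using a limit theorem of Beare and Kaji (2026), they justified a bootstrap critical value for samples of matched pairs. Their simulations, which use a Gaussian copula, point to a second source of power: rejection frequencies under the alternative rise with the correlation $\rho$ within pairs.

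This article finds the limit of that improvement. We measure violations of dominance by the same area, and ask how small an area a valid test can be sure to detect from $n$ pairs with continuous marginals. Section~\ref{sec:problem} makes the question precise. The answer, given in Section~\ref{sec:rate}, is
\begin{equation}\label{eq:delta}
\delta_n(\rho)=\frac{(1-\rho)^{1/4}}{n^{1/2}\log^{3/2}\big(e/(1-\rho)\big)}+\frac1n ,
\end{equation}
up to constant factors that depend only on the required level and power. The result holds for every $n$ and every $\rho\in[0,1)$. Here $\rho$ may be either the parameter of a Gaussian copula or a lower bound on the Spearman correlation of an arbitrary copula. Proposition~\ref{prop:lower} shows that no test does better. Proposition~\ref{prop:upper} shows that a single rank test achieves \eqref{eq:delta} for all $\rho$ at once.

Section~\ref{sec:wmw} compares the standard and modified bootstrap WMW tests with this benchmark, letting $n\to\infty$ with a fixed Gaussian copula and a diverging tuning parameter. Against local alternatives with a fixed smooth direction, they collect the factor $(1-\rho)^{1/4}$ but not the logarithm. Uniformly over P-P curves, even those with derivative between $1/2$ and $3/2$, they collect neither. The area that they need remains at least a fixed multiple of $n^{-1/2}$, however close $\rho$ is to one.

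The closest earlier work concerns Gaussian observations. Juditsky and Nemirovski (2002) study tests of positivity in the white noise model and determine rates up to logarithmic factors. Blanchard, Carpentier and Gutzeit (2018, Theorem~3.6) consider testing whether a $d$-dimensional Gaussian mean lies in an orthant. They bound the Euclidean separation rate between $(d/n)^{1/2}(\log d)^{-3/2}$ and $(d/n)^{1/2}$. The moment-matching priors in our lower bound come from these two articles, and the method goes back to Lepski, Nemirovski and Spokoiny (1999). Our upper bound estimates a polynomial without bias, as do Lepski et al.\ (1999) and Cai and Low (2011); see Kania et al.\ (2025) for related testing problems. It uses the rapid growth of Chebyshev polynomials outside $[-1,1]$, which Wu and Yang (2019) and Ferreira Pinto and Harms (2024) exploit in the study of support sizes. The term $1/n$ comes from the contamination argument of Bahadur and Savage (1956).

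Two things are added here. We show that strongly dependent pairs contain an orthant problem of dimension about $(1-\rho)^{-1/2}$. We also give an upper bound that matches the logarithmic factor, although the noise is heteroskedastic, correlated and of unknown law. We know of no earlier minimax analysis of stochastic dominance in which the strength of dependence is a parameter. Section~\ref{sec:final} records what the results do not cover, and Section~\ref{sec:proofs} contains the proofs.

\section{The testing problem}\label{sec:problem}

\subsection{Distributional assumptions}

The following assumption is maintained throughout.

\begin{assumption}\label{ass}
The pairs $(X_i^1,X_i^2)$, $i=1,\dots,n$, are iid with a law $P$ whose marginal cdfs $F_1$ and $F_2$ are continuous.
\end{assumption}

Write $x_+=\max\{x,0\}$ and $\theta=F_1-F_2$. Let $Q_2$ be the quantile function for $F_2$, and let $R=F_1\circ Q_2$ be the P-P curve. The null hypothesis is the set $\mathcal P_0$ of laws satisfying Assumption~\ref{ass} with $\theta\le0$ everywhere. It places no restriction on the copula. The area
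\[
A(P)=\int_0^1(R(u)-u)_+\dd u=\int\theta_+\dd F_2
\]
is zero exactly when $P\in\mathcal P_0$.

Put $U^j=F_j(X^j)$ and $D=U^1-U^2$. The Spearman correlation is $\varrho(P)=1-6\,\E D^2$. For $\rho\in[0,1)$, let $\mathcal S_\rho$ be the set of laws with $\varrho(P)\ge\rho$, and let $\mathcal G_\rho$ be the set of laws whose copula is Gaussian with parameter $\rho$. The standard normal cdf $\Phi$ has Lipschitz constant $(2\pi)^{-1/2}$, so
\begin{equation}\label{eq:gauss}
\E D^2\le(1-\rho)/\pi\quad\text{and}\quad1-\varrho(P)\le2(1-\rho)\qquad\text{for }P\in\mathcal G_\rho .
\end{equation}

\subsection{Separation rates}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test, possibly randomized, has level $\alpha$ if its rejection probability is at most $\alpha$ at every $P\in\mathcal P_0$. For a class of laws $\mathcal A$, let $\epsilon_n(\mathcal A)$ be the infimum of those $\epsilon$ for which some level $\alpha$ test has power at least $1-\beta$ at every $P\in\mathcal A$ with $A(P)\ge\epsilon$. We will compare $\epsilon_n(\mathcal A)$ with \eqref{eq:delta}, setting $\delta_n(1)=1/n$.

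\section{The minimax separation rate}\label{sec:rate}

\subsection{Lower bound}

The first term in \eqref{eq:delta} is at least as large as the second precisely when
\begin{equation}\label{eq:regime}
n(1-\rho)^{1/2}\ge\log^3\big(e/(1-\rho)\big).
\end{equation}

\begin{proposition}\label{prop:lower}
There is a constant $c>0$, depending only on $\alpha$ and $\beta$, such that the following hold for all $n\ge1$ and $\rho\in[0,1)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item Every level $\alpha$ test has power less than $1-\beta$ at some $P\in\mathcal G_\rho$ with smooth positive marginal densities and $A(P)\ge c\,\delta_n(\rho)$.
\item If \eqref{eq:regime} holds, then the same is true of every test whose rejection probability is at most $\alpha$ on $\mathcal P_0\cap\mathcal G_\rho$.
\end{enumerate}
\end{proposition}

The rate can be understood informally as follows. Let $h\approx(1-\rho)^{1/2}$. Only the pairs that straddle $x$ are informative about $\theta(x)$, and near the contact set they form a fraction of about $h$ of the sample. We therefore see about $1/h$ nearly independent estimates of values of $\theta$, each with standard deviation $(h/n)^{1/2}$. Let $L\approx\log(1/h)$. Two distributions of these values cannot be distinguished if they lie within about $L^{1/2}$ standard deviations of zero and share about $L$ moments. If one of them is confined to the negative half-line, the other can extend past zero by a fraction $L^{-2}$ of its range. The product of the three factors is $(h/n)^{1/2}L^{-3/2}$.

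\subsection{Construction of a rank test}\label{sec:test}

The WMW statistic applies the positive part to a noisy estimate of $\theta$, which creates a bias as large as the noise. We replace the positive part with
\[
f_K(t)=\frac{\T_K(1+t)-1}{K^2},
\]
where $\T_K$ is the Chebyshev polynomial of degree $K\ge1$. This function lies between $-2/K^2$ and $0$ on $[-1,0]$, and is at least $t$ for $t\ge0$. It is a poor approximation to $t_+$ for $t>0$, but the error there only helps a test.

Being a polynomial, $f_K$ can be estimated without bias. Let
\[
\xi_i(x)=\ind(X_i^1\le x)-\ind(X_i^2\le x),
\]
which has mean $\theta(x)$. For $z\in\mathbb R^m$ let $e_r(z)$ be the average of the products $z_{i_1}\cdots z_{i_r}$ over all $i_1<\dots<i_r$, with $e_0=1$. Given $m\ge K$ pairs, define $\hat f_K(x)$ by replacing each power $t^r$ in $f_K(t)$ with $e_r(\xi_1(x),\dots,\xi_m(x))$. Then $\E\hat f_K(x)=f_K(\theta(x))$.

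The test uses constants $B,M\ge1$ and $h_0\in(0,1)$, and four disjoint subsamples of $m=\lfloor n/4\rfloor$ pairs each. The steps are carried out in order, and the test does not reject unless one of them says so.

\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Compute the empirical cdfs $\hat F_1,\hat F_2$ from the full sample. Reject if $\sup(\hat F_1-\hat F_2)>Bn^{-1/2}$. If $m<5$, stop.

\item For each pair in the first subsample, let $m\hat D_i$ be the rank of $X_i^1$ among the $m$ first coordinates minus the rank of $X_i^2$ among the $m$ second coordinates. Set
\[
\hat s=\Big(\frac1m\sum_i\hat D_i^2\Big)^{1/2},\qquad h=\max\Big\{\hat s,\frac{(\log m)^3}{m}\Big\}.
\]
If $h>h_0$, stop. Otherwise set $L=\log(e/h)$ and $d=\lceil1/h\rceil$.

\item Let $x_1<\dots<x_d$ be the ordered second coordinates of the first $d$ pairs in the second subsample. Let $\hat\theta_j$ and $\hat p_j$ be the averages of $\xi_i(x_j)$ and $|\xi_i(x_j)|$ over the third subsample. Set
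\[
\sigma_j=(\hat p_j+h)^{1/2},\qquad b_j=B\sigma_j(L/m)^{1/2}.
\]
Reject if $\hat\theta_j>b_j$ for some $j$. Otherwise let $J=\{j:\hat\theta_j\ge-b_j\}$.

\item Set
\[
\varepsilon_0=\frac{Mh^{1/2}}{m^{1/2}L^{3/2}},\qquad\varepsilon_j=\frac{M\sigma_j}{m^{1/2}L^{3/2}},\qquad K_j=\lfloor\varepsilon_j^{-1/2}\rfloor .
\]
Compute $\hat Z=d^{-1}\sum_{j\in J}\hat f_{K_j}(x_j)$ from the fourth subsample. Reject if $\hat Z>\varepsilon_0$.
\end{enumerate}

The set $J$ is a variance-weighted contact set estimate in the spirit of Beare and Clarke (2022). Here it enters the statistic rather than the critical value. The outcome of the test depends on the pairs only through their pooled ranks.

\subsection{Finite sample properties}

\begin{proposition}\label{prop:upper}
There are constants $B$, $M$, $h_0$ and $C$, depending only on $\alpha$ and $\beta$, such that for every $n\ge1$ and every $P$ satisfying Assumption~\ref{ass} the test in Section~\ref{sec:test} has the following properties.
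\begin{enumerate}[label=\upshape(\roman*)]
\item If $P\in\mathcal P_0$ then it rejects with probability at most $\alpha$.
\item If $A(P)\ge C\delta_n(\varrho(P)_+)$ then it rejects with probability at least $1-\beta$.
\end{enumerate}
\end{proposition}

The two bounds combine to give the minimax rate.

\begin{proposition}\label{prop:minimax}
There are positive constants $c$ and $C$, depending only on $\alpha$ and $\beta$, such that for all $n\ge1$ and $\rho\in[0,1)$ both $\epsilon_n(\mathcal G_\rho)$ and $\epsilon_n(\mathcal S_\rho)$ lie between $c\,\delta_n(\rho)$ and $C\delta_n(\rho)$.
\end{proposition}

Thus the restriction to rank tests costs at most a constant factor. When \eqref{eq:regime} holds, so does ignorance of a Gaussian copula.

\section{Relation to the modified Wilcoxon-Mann-Whitney test}\label{sec:wmw}

Let $\hat Q$ be the empirical quantile function of the second coordinates, and let $\hat R=\hat F_1\circ\hat Q$. A star denotes the same object computed from $n$ pairs resampled with replacement. The WMW statistic and its standard bootstrap counterpart are
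\[
\hat S=\frac1{\sqrt{2n}}\sum_{i=1}^n\Big(\hat R\big(\tfrac in\big)-\tfrac in\Big)_+,\qquad
\hat S^*=\frac1{\sqrt{2n}}\sum_{i=1}^n\Big(\hat R^*\big(\tfrac in\big)-\hat R\big(\tfrac in\big)\Big)_+ .
\]
The modified bootstrap statistic $\tilde S^*$ of Beare and Clarke (2022) keeps only those summands of $\hat S^*$ for which
\[
(n/2)^{1/2}\big(\hat R(i/n)-i/n\big)>-\tau_n\hat V_i^{1/2}.
\]
Here $\tau_n$ is a tuning parameter, $\hat V_i=i/n-\hat C(i/n,i/n)$, and $\hat C$ is the empirical copula. The standard and modified tests reject when $\hat S$ exceeds the conditional $(1-\alpha)$-quantile of $\hat S^*$ or $\tilde S^*$ respectively.

Let $g:[0,1]\to\mathbb R$ be continuously differentiable with $g(0)=g(1)=0$. Write $P_{n,g}$ for the law in $\mathcal G_\rho$ with $F_2(u)=u$ and $F_1(u)=u+n^{-1/2}g(u)$ on $[0,1]$. This is defined when $F_1$ is strictly increasing, and then $A(P_{n,g})=n^{-1/2}\int g_+$.

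\begin{proposition}\label{prop:wmw}
Let $\alpha<1/2$, let $\rho\in[0,1)$ be fixed, and suppose that $\tau_n\to\infty$. Let $\Pi_n(P)$ be the rejection probability of either the standard or the modified test.
\begin{enumerate}[label=\upshape(\roman*)]
\item There are absolute constants $c,C>0$ and, for large $n$, laws $P_n\in\mathcal G_\rho$ whose P-P curves have a continuous derivative with values in $[1/2,3/2]$, such that
\[
A(P_n)=cn^{-1/2}\quad\text{and}\quad\limsup_{n\to\infty}\Pi_n(P_n)\le C(1-\rho)^{1/4}.
\]
\item There are constants $c',C'>0$, depending only on $\alpha$ and $\beta$, with the following properties. Every fixed $g$ with $\int g_+\ge C'(1-\rho)^{1/4}$ satisfies $\liminf\Pi_n(P_{n,g})\ge1-\beta$. Some fixed $g$ with $\int g_+=c'(1-\rho)^{1/4}$ satisfies $\limsup\Pi_n(P_{n,g})\le\alpha$.
\end{enumerate}
\end{proposition}

If $\rho$ is close enough to one, Proposition~\ref{prop:upper} shows that the test in Section~\ref{sec:test} has power at least $1-\beta$, for large $n$, against both sequences at which the bootstrap tests fail.

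The failure in (i) arises because the bootstrap P-P plot is evaluated at resampled quantiles. These move by an amount of order $n^{-1/2}$ whatever the copula. Small ripples in the P-P curve beneath the 45-degree line convert this horizontal movement into vertical noise. The noise inflates the critical value, while the ripples contribute nothing to the area.

\section{Final remarks}\label{sec:final}

Inverting \eqref{eq:delta}, the number of pairs needed to detect a small area $\epsilon$ is of order
\[
\frac{(1-\rho)^{1/2}}{\epsilon^2\log^3\big(e/(1-\rho)\big)}+\frac1\epsilon .
\]
Matching therefore reduces the required sample size by more than the reduction in the pointwise variance of $\hat F_1-\hat F_2$, until the term $1/\epsilon$ takes over.

These are statements about rates. The constants in our proof are very conservative, and we do not claim that the test in Section~\ref{sec:test} is preferable to the modified WMW test at the moderate correlations simulated by Beare and Clarke (2022). We also do not determine the rate for a known copula when \eqref{eq:regime} fails, because the null distribution that yields the term $1/n$ has a different copula from the alternative.

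\section{Proofs}\label{sec:proofs}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $\alpha$ and $\beta$. Define $\omega(h)=h^{1/2}\log^{-3/2}(e/h)$ on $(0,1]$, with $\omega(0)=0$. This function is increasing, and $h\lesssim h'$ implies $\omega(h)\lesssim\omega(h')$. The rate $\delta_n(\rho)$ is within absolute constant factors of $n^{-1/2}\omega((1-\rho)^{1/2})+n^{-1}$.

Let $\mu=\E|D|$ and $v(u)=\Pb(U^1\le u<U^2)=\Pb(U^2\le u<U^1)$. Then
\begin{equation}\label{eq:v}
\int_0^12v(u)\dd u=\mu,\qquad\Pb\big(\ind(U^1\le a)\ne\ind(U^2\le b)\big)\le|a-b|+2v(b).
\end{equation}
The first relation is Fubini's theorem. The second follows by comparing both indicators with $\ind(U^1\le b)$.

Finally, fix a smooth nonzero function $\kappa\ge0$ with support in $(0,1)$ and $|\kappa'|\le1/2$. Note that $\kappa\le1/2$.

\subsection{Lower bound}

The first lemma is a version of a construction in Juditsky and Nemirovski (2002) and Blanchard et al.\ (2018).

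\begin{lemma}\label{lem:priors}
Let $\gamma\in(0,1/2)$, $r>0$ and $k\in\mathbb N$, and define $a>0$ by $\cosh a=1+2\gamma$. There are probability measures $\pi_0$ on $[-r/2,0]$ and $\pi_1$ on $[-r/2,r/2]$ with the same first $k$ moments, such that $\pi_1$ gives mass at least $1-\gamma$ to a point $t_*\ge ra^2/(8k^2)$.
\end{lemma}

\begin{proof}
Let $y=\cosh(a/k)\in(1,2)$ and $z_i=\cos(i\pi/k)$ for $i=0,\dots,k$. Lagrange interpolation gives weights $\lambda_i$, of sign $(-1)^i$, such that $q(y)=\sum_i\lambda_iq(z_i)$ for every polynomial $q$ of degree at most $k$. Taking $q=1$ and $q=\T_k$ gives $\sum\lambda_i=1$ and $\sum|\lambda_i|=\T_k(y)=1+2\gamma$.

Consider the measure with mass $(\lambda_i)_+$ at each $z_i$, and the measure with mass $(-\lambda_i)_+$ at each $z_i$ and unit mass at $y$. Both have total mass $1+\gamma$, and their first $k$ moments agree. Normalize them and apply the map $z\mapsto r(z-1)/4$. The bound on $t_*$ holds because $y-1\ge a^2/(2k^2)$.
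\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\gamma=(1-\alpha-\beta)/4$, and let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho$. We begin with (ii).

Set $h=(1-\rho^2)^{1/2}$, $L=\log(e/h)$ and $d=\lceil1/h\rceil$. Since $1-\rho\le h^2$, condition \eqref{eq:regime} gives $nh\ge L$ and $\delta_n(\rho)\le2n^{-1/2}\omega(h)$. The cells $I_j=((j-1)h,jh]$, $j=1,\dots,d$, lie in $(0,2]$. For $t\in[-1,1]^d$ define
\[
\psi_t(x)=x+h\sum_{j=1}^dt_j\,\kappa(x/h-j+1).
\]
This is a smooth increasing bijection of $\mathbb R$ that maps each cell onto itself. Let $P_t\in\mathcal G_\rho$ be the law of $(\psi_t^{-1}(Z_1),Z_2)$, so that $F_1=\Phi\circ\psi_t$ and $F_2=\Phi$. Then $P_t\in\mathcal P_0$ if all $t_j\le0$, and
\begin{equation}\label{eq:area}
A(P_t)\ge\Phi'(2)^2\,h^2\int\kappa\cdot\sum_{j=1}^d(t_j)_+ .
\end{equation}

The probability that $X^1\in I_j$ does not depend on $t$ and is at most $h$. Let $\nu_j$ be the law of $(X^1,X^2)$ conditional on this event when $t=0$. For general $t$ the conditional law has density $\ell_{t_j}$ with respect to $\nu_j$, where
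\[
\ell_z(x,y)=(1+z\kappa')\exp\big(-z\kappa W-z^2\kappa^2/2\big),\qquad W=(x-\rho y)/h,
\]
and $\kappa,\kappa'$ are evaluated at $x/h-j+1$. Under $\nu_j$ we may write $y=\rho x+hZ$ with $Z$ standard normal and independent of $x$. Hence $W=hx-\rho Z$ and $|W|\le2+|Z|$.

The function $\ell_z$ is entire in $z$. On the complex unit disc it is bounded in modulus by $2e^{|W|/2}$, so the Schwarz lemma gives $|\ell_z-1|\le3|z|e^{|W|/2}$ there. The identity $\int\ell_z\dd\nu_j=1$ extends from real to complex $z$ by analyticity. Therefore, for an absolute constant $C_0$,
\[
\Big(\int|\ell_z|\dd\nu_j\Big)^2\le1+\int|\ell_z-1|^2\dd\nu_j\le1+C_0|z|^2\qquad(|z|\le1).
\]

Set $r=(L/(nh))^{1/2}\le1$ and take $\pi_0,\pi_1$ from Lemma~\ref{lem:priors}, with $k$ to be chosen. Expand the joint density of $N$ observations in cell $j$ as a power series $\sum_lz^la_l$. Cauchy's formula on the circle $|z|=r$ bounds the $L^1(\nu_j^N)$ norm of $a_l$ by $r^{-l}(1+C_0r^2)^N$. The terms with $l\le k$ have the same integral under $\pi_0$ and $\pi_1$. The total variation distance between the two mixtures is thus at most
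\[
\sum_{l>k}2^{-l}(1+C_0r^2)^N=2^{-k}(1+C_0r^2)^N .
\]

Now draw $t_1,\dots,t_d$ independently from $\pi_0$, or independently from $\pi_1$. Conditional on the cells containing $X_1^1,\dots,X_n^1$, each mixture law of the sample is a product over cells. Let $N_j$ be the binomial count in cell $j$. The total variation distance between the two mixture laws is at most
\[
2^{-k}\sum_{j=1}^d\E(1+C_0r^2)^{N_j}\le2^{-k}d\,e^{C_0r^2nh}\le2^{-k}e^{(C_0+1)L}.
\]
This is at most $\gamma$ for some integer $k\lesssim L$. The average power of the test under $\pi_1$ is then at most $\alpha+\gamma$.

By Markov's inequality, with prior probability at least $1-2\gamma$ at least half of the $t_j$ equal $t_*$. For every such $t$, \eqref{eq:area} gives
\[
A(P_t)\gtrsim hr/k^2\gtrsim n^{-1/2}\omega(h).
\]
If the power were at least $1-\beta$ at all these $t$, the average power would be at least $1-\beta-2\gamma=\alpha+2\gamma$, a contradiction. This proves (ii), and also (i) when \eqref{eq:regime} holds.

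If \eqref{eq:regime} fails then $\delta_n(\rho)\le2/n$. Let $P$ be the law of $(\psi^{-1}(Z_1),Z_2)$ with $\psi(x)=x+(\gamma/n)\kappa(x)$. Then $A(P)\gtrsim1/n$, while $\theta\le\gamma/n$ on $[0,1]$ and $\theta=0$ elsewhere. Let $P'$ be uniform on $[1,2]\times[-1,0]$. Under $P'$ the difference of the marginal cdfs is nonpositive and equals $-1$ on $[0,1]$. Hence $(1-\gamma/n)P+(\gamma/n)P'\in\mathcal P_0$. The $n$-fold products of this law and of $P$ are within $\gamma$ in total variation, so the power at $P$ is at most $\alpha+\gamma<1-\beta$.
\end{proof}

\subsection{Unbiased estimation of Chebyshev polynomials}

We use two classical facts, for which see Rivlin (1990). For $0\le r\le K$,
\begin{equation}\label{eq:cheb}
\max_{[-1,1]}\big|\T_K^{(r)}\big|=\T_K^{(r)}(1)=\prod_{i=0}^{r-1}\frac{K^2-i^2}{2i+1}.
\end{equation}
In particular, the Taylor coefficients of $f_K$ at zero are nonnegative and $f_K'(0)=1$. This gives the bounds on $f_K$ stated in Section~\ref{sec:test}.

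\begin{lemma}\label{lem:cov}
Let $x,x'\in\mathbb R$ and $1\le K,K'\le m/2$, and put $\Gamma=\mathrm{Cov}(\xi_1(x),\xi_1(x'))$. Define $w=1+K^2f_K(\theta(x)_+)$, and define $w'$ likewise from $K'$ and $x'$. Then $w\le\exp\big(K\sqrt{2\theta(x)_+}\big)$ and
\[
\big|\mathrm{Cov}\big(\hat f_K(x),\hat f_{K'}(x')\big)\big|\le\frac{2|\Gamma|}{m}\,ww'\exp\big(3\zeta^{1/3}\big),\qquad\zeta=\frac{2K^2K'^2|\Gamma|}{m}.
\]
\end{lemma}

\begin{proof}
Write $t=\theta(x)$ and $t'=\theta(x')$. We have $w=\T_K(1+t_+)$. The bound on $w$ follows from $1+t_+\le\cosh\sqrt{2t_+}$ and the identity $\T_K(\cosh y)=\cosh Ky$.

Let $a_r=\T_K^{(r)}(1)$. The factors in \eqref{eq:cheb} decrease with $i$, so $a_{r+q}\le a_ra_q$. Also $a_r\le K^{2r}/r!$. If $t>0$ then
\[
0\le\T_K^{(r)}(1+t)=\sum_qa_{r+q}t^q/q!\le a_rw .
\]
If $t\le0$ then $|\T_K^{(r)}(1+t)|\le a_r$ by \eqref{eq:cheb}. In both cases
\begin{equation}\label{eq:deriv}
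\big|f_K^{(r)}(t)\big|\le K^{2r-2}w/r!\qquad(r\ge1).
\end{equation}

Let $\bar\xi$ and $\bar\xi'$ be the vectors with entries $\xi_i(x)-t$ and $\xi_i(x')-t'$. Expanding each product about $t$ gives the decomposition of Hoeffding (1948),
\[
\hat f_K(x)=\sum_{r=0}^K\frac{f_K^{(r)}(t)}{r!}\,e_r(\bar\xi).
\]
Since the pairs are independent, $\E\,e_r(\bar\xi)e_q(\bar\xi')$ is zero if $r\ne q$ and is $\Gamma^r/\binom mr$ if $r=q$. For $r\le m/2$ we have $r!\binom mr\ge(m/2)^r$. Together with \eqref{eq:deriv}, this bounds the absolute covariance by
\[
\frac{2|\Gamma|}{m}\,ww'\sum_{r\ge1}\frac{\zeta^{r-1}}{(r!)^3}.
\]
The last sum is at most $\big(\sum_{r\ge0}\zeta^{r/3}/r!\big)^3=\exp(3\zeta^{1/3})$.
\end{proof}

\subsection{Estimation of the strength of dependence}

From here on let $\gamma=\min\{\alpha,\beta\}/5$ and $s=(\E D^2)^{1/2}$. The sample can miss rare large values of $|D|$, so $h$ need not be comparable to $s$. The next lemma shows that $h$ still controls the tail of $|D|$, up to probability $O(1/m)$.

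\begin{lemma}\label{lem:h}
Let $m\ge5$. With probability at least $1-\gamma$, the quantity $h$ in Step~2 satisfies
\[
h\lesssim s+\frac{(\log m)^3}{m},\qquad\mu\lesssim h,\qquad\Pb(|D|>t)\lesssim\frac{h^2}{t^2}+\frac1m\quad\text{for all }t>0 .
\]
Here $D$ refers to a new pair, independent of the sample.
\end{lemma}

\begin{proof}
Almost surely,
\[
\hat D_i=\frac1m\sum_{l\ne i}\big\{\ind(U_l^1\le U_i^1)-\ind(U_l^2\le U_i^2)\big\}.
\]
Given the $i$th pair, the summands are iid with mean $D_i$. By \eqref{eq:v} their second moment is at most $|D_i|+2v(U_i^2)$. Hence $\E(\hat D_i-D_i)^2\le2\mu/m+s^2/m^2\le3\mu/m$.

Let $\bar s^2=m^{-1}\sum_iD_i^2$. The inequalities of Minkowski, Markov and Chebyshev show that, with probability at least $1-\gamma/2$,
\[
|\hat s-\bar s|\lesssim(\mu/m)^{1/2},\qquad\bar s\lesssim s,\qquad\Big|\mu-\frac1m\sum_i|D_i|\Big|\lesssim(\mu/m)^{1/2}.
\]
The first two bounds and $\mu\le s$ give $\hat s\lesssim s+1/m$. The first and third, with $m^{-1}\sum|D_i|\le\bar s$, give $\mu\lesssim\hat s+(\mu/m)^{1/2}$. It follows that $\mu\lesssim\hat s+1/m\lesssim h$, and then that $\bar s\lesssim h$.

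Let $G(t)=\Pb(|D|>t)$, and let $\hat G$ be its empirical counterpart based on the $D_i$. By the quantile transformation we may suppose that $|D_i|>t$ exactly when $V_i<G(t)$, with the $V_i$ iid uniform. Let $q_l=2^l\cdot16/(\gamma m)$ for those $l\ge0$ with $q_l\le1$. By Chebyshev's inequality, the probability that fewer than $mq_l/2$ of the $V_i$ lie below $q_l$ is at most $4/(mq_l)$. These bounds sum to at most $\gamma/2$. Outside the exceptional events we therefore have, for all $t>0$,
\[
G(t)\le4\hat G(t)+q_0\le4\bar s^2/t^2+16/(\gamma m).\qedhere
\]
\end{proof}

\subsection{Rejection probabilities of the rank test}

We use the inequality $\Pb(\sup|\hat F-F|>t)\le2e^{-2Nt^2}$ for the empirical cdf of $N$ iid observations (Massart, 1990), referred to as the DKW inequality.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We choose $B$ first, then $M$, and then $h_0$. Until the last paragraph, implied constants do not depend on $M$ or $h_0$. We take $h_0$ as small as is needed, and so $L$ as large as is needed.

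If Step~3 is reached then $h\ge(\log m)^3/m\ge e/m$, so $L\le\log m$. Hence
\begin{equation}\label{eq:mh}
mh\ge L^3,\qquad d\le\min\{m,e^L\}.
\end{equation}
Moreover $1/m\le\varepsilon_0\le\varepsilon_j\le1$, the last inequality holding because $\sigma_j^2\le2$ and $m\ge1/h_0$. Thus $1\le K_j\le m/2$ and $1/(4\varepsilon_j)\le K_j^2\le1/\varepsilon_j$, and the test is well defined.

We define five events, each of which fails with probability at most $\gamma$. Each is required only if the corresponding step is reached, and the last three are analyzed conditionally on the earlier subsamples.

\emph{The events $E_1,\dots,E_4$.} Let $E_1$ be the event $\sup|\hat F_1-\hat F_2-\theta|\le Bn^{-1/2}$. By the DKW inequality it has the required probability if $B$ is large.

Let $E_2$ be the event in Lemma~\ref{lem:h}. We have $v(u)\le t+\Pb(|D|>t)$ for every $t>0$. Taking $t=h^{2/3}$ shows that $\sup v\lesssim h^{2/3}$ on $E_2$.

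Write $u_j=F_2(x_j)$, $\theta_j=\theta(x_j)$ and $p_j=\E|\xi_1(x)|\big|_{x=x_j}$. The $u_j$ are the order statistics of $d\ge1/h$ uniform variables. On $E_2$, the DKW, Markov and Chebyshev inequalities give an event $E_3$ on which
\begin{equation}\label{eq:E3}
\max_j\Big|u_j-\frac jd\Big|\lesssim h^{1/2},\qquad\frac1d\sum_jv(u_j)\lesssim h,\qquad\Big|A(P)-\frac1d\sum_j(\theta_j)_+\Big|\lesssim\big(hA(P)\sup\theta_+\big)^{1/2}.
\end{equation}

Bernstein's inequality, a union bound and \eqref{eq:mh} give an event $E_4$ on which, for all $j$,
\[
|\hat\theta_j-\theta_j|+|\hat p_j-p_j|\lesssim(p_jL/m)^{1/2}+L/m\lesssim\big((p_j+h)L/m\big)^{1/2}\le(p_j+h)/L .
\]
For small $h_0$ and large $B$ it follows that, on $E_4$,
\begin{equation}\label{eq:E4}
(p_j+h)/2\le\sigma_j^2\le2(p_j+h),\qquad|\hat\theta_j-\theta_j|\le b_j .
\end{equation}
This fixes $B$.

\emph{The contact set.} Suppose that $E_2,E_3,E_4$ hold and that Step~4 is reached. By \eqref{eq:E4}, $J$ contains every $j$ with $\theta_j>0$, and $|\theta_j|\le2b_j$ for all $j\in J$. By \eqref{eq:mh} we have $b_j\le B\sigma_j^2/L$, and by \eqref{eq:v} we have $p_j\le|\theta_j|+2v(u_j)$. So for $j\in J$,
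\[
\sigma_j^2\le4B\sigma_j^2/L+4v(u_j)+2h ,
\]
which gives $\sigma_j^2\lesssim v(u_j)+h$. Consequently, for $j\in J$,
\begin{equation}\label{eq:J}
\sigma_j^2\lesssim h^{2/3},\qquad|\theta_j|\lesssim h^{1/3}(L/m)^{1/2}\le h^{5/6}.
\end{equation}
Jensen's inequality and \eqref{eq:E3} also give $d^{-1}\sum_{j\in J}\varepsilon_j\lesssim\varepsilon_0$.

\emph{The mean of $\hat Z$.} Expectations, variances and covariances are now conditional on the first three subsamples. Define
\[
\Psi=\frac1d\sum_{j\in J}f_{K_j}\big((\theta_j)_+\big)\ \ge\ \frac1d\sum_{j=1}^d(\theta_j)_+ .
\]
Since $-8\varepsilon_j\le f_{K_j}\le0$ on $[-1,0]$, we have
\begin{equation}\label{eq:mean}
0\le\Psi-\E\hat Z\lesssim\varepsilon_0 .
\end{equation}

\emph{The variance of $\hat Z$.} Apply Lemma~\ref{lem:cov} to each pair $j,k\in J$, writing $\Gamma_{jk}$, $\zeta_{jk}$ and $w_j$ for the quantities defined there. We treat near and distant pairs separately.

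First suppose that $|j-k|\le dh^{2/5}$. The number of such pairs is $\lesssim d^2h^{2/5}$. By \eqref{eq:E4} and \eqref{eq:J},
\[
|\Gamma_{jk}|\le(p_jp_k)^{1/2}\le2\sigma_j\sigma_k\lesssim h^{2/3},\qquad\zeta_{jk}\le\frac{4\sigma_j\sigma_k}{m\varepsilon_j\varepsilon_k}=\frac{4L^3}{M^2}.
\]
Also $w_j\le\exp\big((4b_j/\varepsilon_j)^{1/2}\big)=\exp\big(2(B/M)^{1/2}L\big)$. If $M$ is large then $w_jw_k\exp(3\zeta_{jk}^{1/3})\le e^{L/30}$. The contribution of these pairs to $\mathrm{Var}(\hat Z)$ is therefore
\[
\lesssim\frac{h^{2/5+2/3-1/30}}{m}=\frac{h^{31/30}}m\lesssim\frac{h}{mL^3}=\frac{\varepsilon_0^2}{M^2}.
\]

Next suppose that $k-j>dh^{2/5}$. If $\xi_1(x_j)\xi_1(x_k)\ne0$, then either $X_1^1\le x_j<x_k<X_1^2$ or $X_1^2\le x_j<x_k<X_1^1$. In both cases
\[
|D_1|\ge u_k-u_j-|\theta_j|-|\theta_k|>h^{2/5}/2,
\]
by \eqref{eq:E3} and \eqref{eq:J}, provided $h_0$ is small. Lemma~\ref{lem:h}, \eqref{eq:J} and \eqref{eq:mh} then give
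\[
|\Gamma_{jk}|\le\Pb\big(|D|>h^{2/5}/2\big)+|\theta_j\theta_k|\lesssim h^{6/5}+\frac1m\lesssim\frac h{L^3}.
\]
Thus $|\Gamma_{jk}|/m\lesssim\varepsilon_0^2/M^2$ and $\zeta_{jk}\lesssim1$. Since $K_j^2\le1/\varepsilon_0$, we have $d^{-1}\sum_{j\in J}w_j\le1+\Psi/\varepsilon_0$. The contribution of the distant pairs is therefore $\lesssim(\varepsilon_0+\Psi)^2/M^2$.

We have shown that $\mathrm{Var}(\hat Z)\lesssim(\varepsilon_0+\Psi)^2/M^2$. Fix $M$ so large that, by Chebyshev's inequality, the event
\[
E_5=\big\{|\hat Z-\E\hat Z|\le(\varepsilon_0+\Psi)/2\big\}
\]
fails with conditional probability at most $\gamma$. Then fix $h_0$.

\emph{Level.} Suppose that $P\in\mathcal P_0$ and that the five events hold. Step~1 does not reject because of $E_1$, and Step~3 does not reject because of \eqref{eq:E4}. In Step~4 we have $\Psi=0$, so $\hat Z\le\varepsilon_0/2$ by \eqref{eq:mean} and $E_5$. The rejection probability is thus at most $5\gamma\le\alpha$.

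\emph{Power.} Implied constants may now depend on $M$ and $h_0$. It suffices to show that $A(P)\lesssim\delta_n(\varrho(P)_+)$ whenever the five events hold and the test does not reject. In that case Step~1 gives $A(P)\le\sup\theta_+\le2Bn^{-1/2}$. Note that $s^2\le1-\varrho(P)_+$.

If the test stops at Step~1 or Step~2, then by Lemma~\ref{lem:h} either $n\lesssim1$ or $s\gtrsim1$. Either way $n^{-1/2}\lesssim\delta_n(\varrho(P)_+)$, as required. Otherwise $\hat Z\le\varepsilon_0$, so \eqref{eq:mean} and $E_5$ give $\Psi\lesssim\varepsilon_0$. By \eqref{eq:E3},
\[
A(P)\lesssim\varepsilon_0+\big(hA(P)n^{-1/2}\big)^{1/2},
\]
and hence $A(P)\lesssim\varepsilon_0+hn^{-1/2}\lesssim n^{-1/2}\omega(h)$. Finally, Lemma~\ref{lem:h} gives
\[
\omega(h)\lesssim\omega(s)+\omega\big((\log m)^3/m\big)\lesssim\omega(s)+n^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
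The upper bounds follow from Proposition~\ref{prop:upper}, \eqref{eq:gauss} and the properties of $\omega$. The lower bounds follow from Proposition~\ref{prop:lower}, because \eqref{eq:gauss} gives $\mathcal G_{(1+\rho)/2}\subseteq\mathcal S_\rho$.
\end{proof}

\subsection{Rejection probabilities of the bootstrap tests}

Fix $\rho$, and let $(U_i^1,U_i^2)$ be iid draws from the Gaussian copula. Let $\mathbb U_j$ be the empirical process of the $U_i^j$, and let $\mathbb U_j^*$ be its bootstrap counterpart, centered at the empirical cdf. Put $\mathbb G=\mathbb U_1-\mathbb U_2$ and $\mathbb G^*=\mathbb U_1^*-\mathbb U_2^*$.

By Donsker's theorem, $(\mathbb U_1,\mathbb U_2)$ converges in distribution in the uniform norm to a jointly Gaussian pair of Brownian bridges $(\mathcal B_1,\mathcal B_2)$. The pair $(\mathbb U_1^*,\mathbb U_2^*)$ has the same limit conditional on the data in probability (van der Vaart, 1998, Theorem~23.7). The process $\mathcal W=\mathcal B_1-\mathcal B_2$ has variance function $2v$. By \eqref{eq:v} and \eqref{eq:gauss},
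\begin{equation}\label{eq:L1}
\E\|\mathbb G\|_1,\ \E\|\mathbb G^*\|_1,\ \E\|\mathcal W\|_1\ \le\ \mu^{1/2}\le(1-\rho)^{1/4}.
\end{equation}
The symbols $o_{\Pb}$ and $O_{\Pb}$ refer to the joint law of the data and the bootstrap draw.

\begin{lemma}\label{lem:expand}
Let the data have law $P_{n,g_n}$, with the functions $g_n$ uniformly bounded, and let $\tau_n\to\infty$. Then
\begin{align*}
\sqrt2\,\hat S&=\int_0^1\big(\mathbb G+g_n\circ\hat Q\big)_+\dd u+o_{\Pb}(1),\\
\sqrt2\,\hat S^*&=\int_0^1\big(\mathbb G^*+g_n\circ\hat Q^*-g_n\circ\hat Q\big)_+\dd u+o_{\Pb}(1),
\end{align*}
and $\tilde S^*=\hat S^*+o_{\Pb}(1)$. Moreover, uniformly on $(0,1)$,
\begin{equation}\label{eq:quant}
n^{1/2}(\hat Q(u)-u)=-\mathbb U_2(u)+o_{\Pb}(1),\qquad n^{1/2}(\hat Q^*(u)-\hat Q(u))=-\mathbb U_2^*(u)+o_{\Pb}(1).
\end{equation}
\end{lemma}

\begin{proof}
Take $X_i^2=U_i^2$ and $X_i^1=F_1^{-1}(U_i^1)$. The processes $\mathbb U_j$ and $\mathbb U_j^*$ are bounded in probability and asymptotically equicontinuous. The largest jumps of $\hat F_2$ and $\hat F_2^*$ are $o_{\Pb}(n^{-1/2})$. Evaluating $\hat F_2$ at $\hat Q(u)$ and $\hat F_2^*$ at $\hat Q^*(u)$ gives \eqref{eq:quant}.

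We have the exact identities
\begin{align*}
n^{1/2}(\hat R(u)-u)&=\mathbb U_1\big(F_1(\hat Q(u))\big)+g_n(\hat Q(u))+n^{1/2}(\hat Q(u)-u),\\
n^{1/2}(\hat R^*(u)-u)&=(\mathbb U_1+\mathbb U_1^*)\big(F_1(\hat Q^*(u))\big)+g_n(\hat Q^*(u))+n^{1/2}(\hat Q^*(u)-u).
\end{align*}
Both $F_1\circ\hat Q$ and $F_1\circ\hat Q^*$ converge uniformly in probability to the identity. Equicontinuity and \eqref{eq:quant} now give the two expansions, since replacing the sums in $\hat S$ and $\hat S^*$ with integrals costs $O(n^{-1/2})$.

The identities also show that $n^{1/2}\sup|\hat R(u)-u|$ and $n^{1/2}\sup|\hat R^*-\hat R|$ are $O_{\Pb}(1)$. The empirical copula is that of the pairs $(U_i^1,U_i^2)$, so $\hat V_{\lceil nu\rceil}\to v(u)>0$ in probability for each $u\in(0,1)$. Since $\tau_n\to\infty$, the proportion of summands omitted from $\tilde S^*$ is $o_{\Pb}(1)$. Thus $\tilde S^*=\hat S^*+o_{\Pb}(1)$.
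\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wmw}]
Let $S^*$ denote either bootstrap statistic, and let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\sqrt2\,S^*$.

(i) The random variable $Y=\pi^{-1}\int_0^{1/2}|\sin(\mathcal B_2(u)/2)|\dd u$ is positive almost surely, and its law does not depend on $\rho$. Choose an absolute constant $c_0>0$ with $\Pb(Y>5c_0)>3/4$. Let $a_n$ be the largest multiple of $2\pi n^{-1/2}$ not exceeding $1/2$, and define
\[
g_n(u)=\begin{cases}\big(\cos(n^{1/2}u)-1\big)/2&\text{for }u\le a_n,\\ c_0\,\kappa(2u-1)&\text{for }u>a_n.\end{cases}
\]
For large $n$ the law $P_n=P_{n,g_n}$ has a P-P curve with the required derivative, and $A(P_n)=cn^{-1/2}$ with $c=(c_0/2)\int\kappa$. Since $g_n\le c_0$, Lemma~\ref{lem:expand} and \eqref{eq:L1} give
\begin{equation}\label{eq:Ssmall}
\limsup\Pb\big(\sqrt2\,\hat S>3c_0\big)\le(1-\rho)^{1/4}/c_0 .
\end{equation}

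By \eqref{eq:quant}, uniformly on compact subsets of $(0,1/2)$,
\[
g_n(\hat Q^*(u))-g_n(\hat Q(u))=\sin\Big(n^{1/2}u-\mathbb U_2(u)-\tfrac12\mathbb U_2^*(u)\Big)\sin\Big(\tfrac12\mathbb U_2^*(u)\Big)+o_{\Pb}(1).
\]
Partition $[0,1/2]$ into finitely many intervals so short that, with high probability, $\mathbb U_2$ and $\mathbb U_2^*$ are nearly constant on each. The number of periods of $\sin(n^{1/2}u)$ in each interval tends to infinity, and the positive part of the sine has mean $1/\pi$ over a period. Letting $n\to\infty$ and then refining the partition, we obtain
\[
\int_0^{1/2}\big(g_n\circ\hat Q^*-g_n\circ\hat Q\big)_+\dd u=Y_n+o_{\Pb}(1),\qquad Y_n=\frac1\pi\int_0^{1/2}\big|\sin(\mathbb U_2^*(u)/2)\big|\dd u .
\]
Lemma~\ref{lem:expand} therefore gives $\sqrt2\,S^*\ge Y_n-\|\mathbb G^*\|_1-o_{\Pb}(1)$.

With probability tending to one, the conditional probability that $Y_n>5c_0$ exceeds $3/4$, and the conditional probability that the remainder exceeds $c_0$ is less than $1/8$. By \eqref{eq:L1} and two applications of Markov's inequality, the conditional probability that $\|\mathbb G^*\|_1>c_0$ is at most $1/8$, except on an event of probability at most $8(1-\rho)^{1/4}/c_0$. When these three statements hold, $\sqrt2\,S^*>3c_0$ with conditional probability greater than $1/2$, and so $\hat c\ge3c_0$. Combining this with \eqref{eq:Ssmall} proves (i) with $C=9/c_0$.

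(ii) For fixed $g$, Lemma~\ref{lem:expand} shows that $\sqrt2\,\hat S$ converges in distribution to $\int(\mathcal W+g)_+$. It also shows that $\sqrt2\,S^*$ converges in distribution to $\int\mathcal W_+$ conditional on the data in probability. By \eqref{eq:L1}, $\hat c\le2(1-\rho)^{1/4}/\alpha$ with probability tending to one. Since $\int(\mathcal W+g)_+\ge\int g_+-\|\mathcal W\|_1$, the first claim holds with $C'=2/\alpha+2/\beta$.

For the second claim, write the normal pair defining the copula as $(aZ-bZ',aZ+bZ')$. Here $Z$ and $Z'$ are independent standard normal variables, $a^2=(1+\rho)/2$ and $b^2=(1-\rho)/2$. For $u\in[1/4,3/4]$,
\[
v(u)\ge\Pb\big(Z'>1,\ |aZ-\Phi^{-1}(u)|<b\big)\gtrsim(1-\rho)^{1/2}.
\]
Let $\eta=(1-2\alpha)/4$. For each such $u$, the probability that $|\mathcal W(u)|\le\eta(2v(u))^{1/2}$ is at most $\eta$. By Markov's inequality, with probability at least $1-2\eta$ the reverse inequality holds on at least half of $[1/4,3/4]$. On that event $\|\mathcal W\|_1>4c'(1-\rho)^{1/4}$ for a constant $c'>0$ depending only on $\alpha$.

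Put $k=2c'(1-\rho)^{1/4}$. Since $\mathcal W$ is symmetric,
\[
\Pb\Big(\int\mathcal W_+>k\Big)\ge\frac12-\eta>\alpha .
\]
Hence $\hat c\ge k$ with probability tending to one. Now choose a smooth $g$, vanishing at $0$ and $1$, with $\int g_+=k/2$ and with $g\le-N$ outside a set of measure $1/N$. We have
\[
\int(\mathcal W+g)_+\le\frac k2+\int\big(\mathcal W-(-g)_+\big)_+ ,
\]
and the expectation of the last integral tends to zero as $N\to\infty$. For large $N$ it follows that $\Pb\big(\int(\mathcal W+g)_+\ge k\big)\le\alpha$, and so $\limsup\Pi_n(P_{n,g})\le\alpha$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

Barrett, G.F., Donald, S.G., 2003. Consistent tests for stochastic dominance. \emph{Econometrica} 71, 71--104.

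Beare, B.K., Clarke, J.D., 2022. Modified Wilcoxon-Mann-Whitney tests of stochastic dominance. arXiv:2210.08892 (revised version).

Beare, B.K., Kaji, T., 2026. Convergence in distribution of the P-P process in $L^1[0,1]$. arXiv:2601.18390.

Blanchard, G., Carpentier, A., Gutzeit, M., 2018. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electronic Journal of Statistics} 12, 3713--3735.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

Donald, S.G., Hsu, Y.-C., 2016. Improving the power of tests of stochastic dominance. \emph{Econometric Reviews} 35, 553--585.

Ferreira Pinto Jr., R., Harms, N., 2024. Testing support size more efficiently than learning histograms. arXiv:2410.18915.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

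Juditsky, A., Nemirovski, A., 2002. On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics} 30, 498--527.

Kania, L., Manole, T., Wasserman, L., Balakrishnan, S., 2025. Testing imprecise hypotheses. arXiv:2510.20717.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Linton, O., Song, K., Whang, Y.-J., 2010. An improved bootstrap test of stochastic dominance. \emph{Journal of Econometrics} 154, 186--202.

Massart, P., 1990. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

McFadden, D., 1989. Testing for stochastic dominance. In: Fomby, T.B., Seo, T.K. (Eds.), \emph{Studies in the Economics of Uncertainty}. Springer, pp.\ 113--134.

Rivlin, T.J., 1990. \emph{Chebyshev Polynomials}, second edition. Wiley.

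Schmid, F., Trede, M., 1996. Testing for first-order stochastic dominance: a new distribution-free test. \emph{The Statistician} 45, 371--380.

van der Vaart, A.W., 1998. \emph{Asymptotic Statistics}. Cambridge University Press.

Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.
\endgroup

\end{document}
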